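# Non-oblivious Functions for Continuous Submodular Maximization: A Sharp Threshold for Hidden Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) boost gradient ascent by replacing a monotone DR-submodular objective $f$ with a non-oblivious function $F$ whose stationary points are $(1-1/e)$-approximate. In this paper, we determine how close to concave such a function can be. We first show that their $F$ is already concave in the variables $(x_1^q,\dots,x_n^q)$ for $q\ge(2e-1)/(e-1)\approx2.582$. Other weights lower the exponent to $q=2$, with ratio $1/2$. Our main result is that the exponent $2$ cannot be improved. For every $q<2$, a non-oblivious function that is even quasi-concave in these variables has ratio $n^{-\Omega(1)}$, unless evaluating it takes more than $\exp(n^{1/3})$ queries to $f$. Here $F$ may depend on $f$ in an arbitrary way. For $\gamma$-weakly DR-submodular objectives with any fixed $\gamma<1$, the same impossibility holds for every finite $q$.

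## 1 Introduction

Monotone DR-submodular functions are not concave, yet first-order methods maximize them within a constant factor. Zhang et al. (2022) give a particularly simple route to the factor $1-1/e$. From $f$ they build
$$F(x)=\int_0^1\frac{e^{z-1}}{z}f(zx)\,dz,$$
and they prove, with $\alpha=1-1/e$, that
$$\langle y-x,\nabla F(x)\rangle\ge\alpha f(y)-f(x)\qquad\text{for all }x,y\in[0,1]^n. \tag{1}$$
Their offline and online guarantees both rest on this inequality.

Inequality (1) removes bad stationary points, but it does not make $F$ concave. For $f=x_1+x_2-x_1x_2$, the Hessian of $F$ is indefinite. It is natural to ask whether a better design can deliver (1) together with concavity, at least after a change of variables.

We measure the distance from concavity by an exponent. Call $F$ *$q$-concave* if it is a concave function of $(x_1^q,\dots,x_n^q)$. For monotone $F$, this requirement weakens as $q$ grows. We show that an efficiently evaluable $q$-concave non-oblivious function with a constant ratio exists **if and only if $q\ge2$**. Our contributions are as follows.

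1. We characterize the weights for which the construction of Zhang et al. is $q$-concave, and we solve the factor-revealing problem under this constraint. The optimal ratio is $1/2$ at $q=2$ and reaches $1-1/e$ at $q_0=(2e-1)/(e-1)$.

2. For every $q<2$, we prove that all constructions with $\exp(n^{1/3})$ queries per evaluation have polynomially small ratio. The map $f\mapsto F$ need not be linear, order-preserving or continuous. The bound also holds for surrogates that only approximate the values of $f$.

3. For every $\gamma<1$, we prove that no finite exponent suffices for $\gamma$-weakly DR-submodular objectives. In contrast, the ratio $1-e^{-\gamma}$ of Zhang et al. is continuous at $\gamma=1$.

**Table 1:** Ratios in (1) for efficiently evaluable non-oblivious functions.

| Source | Objectives | Concavity | Ratio |
|---|---|---|---|
| Poisson rounding (Dughmi et al., 2011) | coverage | $q=1$ | $1-1/e$ |
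| Zhang et al. (2022) | $\gamma$-weakly DR | not addressed | $1-e^{-\gamma}$ |
| Theorem 1 | DR | $q\ge q_0$ | $1-1/e$ |
| Theorem 1 | DR | $2\le q<q_0$ | $\alpha_q\ge1/2$ |
| Theorem 2 | DR | any $q<2$ | at most $n^{-\Omega(1)}$ |
| Theorem 3 | $\gamma$-weakly DR, $\gamma<1$ | any $q<\infty$ | at most $n^{-\Omega(1)}$ |

### 1.1 Related Work

**Non-Oblivious Search:** Filmus and Ward (2014) used an auxiliary potential for submodular maximization over a matroid. Continuous versions are due to Mitra et al. (2021) and Zhang et al. (2022). Zhang et al. (2024) extended the method to non-monotone objectives, and Pedramfar and Aggarwal (2024) developed inequalities like (1) into a general framework.

**Concave Surrogates:** The concave closure is within a factor $1-1/e$ of the multilinear extension, but it is NP-hard to evaluate (Calinescu et al., 2007). Concave surrogates have been developed for special classes, including sums of matroid rank functions (Dughmi et al., 2011), coverage functions (Karimi et al., 2017) and DR-submodular polynomials (Du, 2026). Concavity after a power substitution also underlies fractional log-concavity (Alimohammadi et al., 2021).

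**Query Lower Bounds:** We use three earlier ideas. Hiding a random partition is the symmetry gap method (Feige et al., 2011; Vondrák, 2013). Hiding a region of unusually low value goes back to Goemans et al. (2009) and Svitkina and Fleischer (2011). Amplifying a small non-concavity over logarithmically many stages is due to Dughmi and Vondrák (2011), whose polynomial lower bound for truthful mechanisms is the closest earlier result.

Their induction passes from a function to a pointwise smaller one. This is valid for the optimum over a fixed range of distributions, but not for an arbitrary map $f\mapsto F$. We instead join consecutive stages by exact indistinguishability, with a loss small enough to reach every $q<2$.

## 2 Preliminaries

### 2.1 Continuous Submodularity

**DR-Submodularity:** Let $\mathcal F_n^\gamma$ be the set of $C^2$ functions on $[0,1]^n$ such that $f(0)=0$, $0\le\partial_if\le1$, and $\nabla f(x)\ge\gamma\nabla f(y)$ whenever $x\le y$. Write $\mathcal F_n=\mathcal F_n^1$. For $\gamma=1$, the last condition says that all second partial derivatives are nonpositive.

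### 2.2 Notations and Concepts

**Schemes:** A *scheme* is any map that assigns a function $F_f:[0,1]^n\to\mathbb R$ to each objective $f$. Let $\alpha\in(0,1]$. The scheme has *ratio* $\alpha$ if every $F_f$ is $C^1$, vanishes at $0$ and satisfies (1). It is *$\alpha$-close* if $\alpha f\le F_f\le f$ for every $f$.

**Tractability:** A query returns $f$ and $\nabla f$ exactly, at any point of the cube. A scheme is *tractable* if some randomized algorithm, given $x$, makes at most $Q=\exp(n^{1/3})$ queries and returns $F_f(x)$ within additive error $1$ with probability at least $2/3$. Its running time is unrestricted.

**Power Concavity:** For $q>0$, a function $F$ is *$q$-concave* if $y\mapsto F(y_1^{1/q},\dots,y_n^{1/q})$ is concave. It is *$q$-quasi-concave* if this map has convex superlevel sets. A scheme has either property if every $F_f$ does.

## 3 Derivation of a Power-Concave Non-oblivious Function

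Following Zhang et al., take a continuous weight $w\ge0$ on $[0,1]$. Define the *radial scheme* $F^w$ by
$$F^w(0)=0,\qquad\nabla F^w(x)=\int_0^1w(z)\nabla f(zx)\,dz,$$
and put $W(z)=\int_0^zw$. Assume $n\ge2$.

**Lemma 1 (Proof in Appendix A.1).** *For $q\ge1$, the scheme $F^w$ is $q$-concave on $\mathcal F_n$ if and only if*
$$z\,w(z)\le(q-1)W(z)\qquad\text{for all }z\in[0,1]. \tag{2}$$

The factor-revealing problem is therefore to maximize the ratio of $F^w$ subject to (2). For $2<q\le q_0$, let $z_q\in(0,1]$ solve $z/(1-e^{-z})=q-1$, and set
$$w_q(z)=\begin{cases}e^z,&z\le z_q,\\ e^{z_q}(z/z_q)^{q-2},&z\ge z_q.\end{cases}$$
Set $w_2\equiv1$, and $w_q(z)=e^z$ for $q>q_0$. Let $A_q=\int_0^1w_q$.

**Theorem 1 (Proof in Appendix A.2).** *For $q\ge2$, the largest ratio of a $q$-concave radial scheme on $\mathcal F_n$ is $\alpha_q=A_q/(1+A_q)$. It is attained by the weight $w_q/(1+A_q)$. In particular, $\alpha_2=1/2$. For $q\ge q_0$, this weight is $e^{z-1}$ and $\alpha_q=1-1/e$.*

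**Remark 1.** Suppose that the image of a feasible set under $x\mapsto(x_i^q)_i$ is convex, as it is for constraints $\sum_ia_{ji}x_i^q\le b_j$. Then maximizing this non-oblivious function globally is a concave program.

**Remark 2.** Radial schemes are tractable, since $O(n^2)$ samples of $w(z)\langle x,\nabla f(zx)\rangle$ with uniform $z$ estimate $F^w(x)$. They can also approximate values. For $q>2$, the weight $(q-2)z^{q-2}$ satisfies (2), and $zf(x)\le f(zx)\le f(x)$ shows that its scheme is $\frac{q-2}{q-1}$-close.

## 4 Lower Bound Framework

We build objectives $f_0,\dots,f_J$ and points $x_0,\dots,x_J$, with $J=\Theta(\log n)$, such that $f_J(x_J)$ exceeds $f_0(x_0)$ by a polynomial factor. In the variables $x^q$, the point $x_j$ is the midpoint of its two possible successors.

Each step has a *bridge* objective. To an algorithm evaluating at $x_j$, the bridge looks exactly like $f_j$. To an algorithm evaluating at a successor, it looks exactly like the corresponding $f_{j+1}$. Quasi-concavity of the bridge's surrogate then prevents $F_{f_j}(x_j)$ from keeping up with $f_j(x_j)$.

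### 4.1 A Random Walk with Positive Gain

Fix $q\in(0,2)$ and a small constant $\delta\le10^{-3}$. Put
$$\theta=\delta,\qquad\epsilon=\delta^3,\qquad t_*=\delta+25\delta^2,\qquad\tau=2\delta+30\delta^2.$$
These constants satisfy
$$t_*\le0.55\tau,\qquad\delta+t_*+\delta^2\le\tau\le3\delta. \tag{3}$$

Choose a smooth, even, convex function $N$ on $[-1,1]$ with $N=1$ on $[-\delta^2,\delta^2]$, $N'=\delta$ on $[t_*,1]$, and $N''\le1-20\delta$. It exists because $(1-20\delta)(t_*-\delta^2)>\delta$. Write $N(t)=c+\delta t$ on $[t_*,1]$. Define $\mu,b$ by $c\pm\delta=\mu e^{\pm b}$, and let $a=\operatorname{artanh}\tau$. Finally, set
$$\Phi(A,B)=(A+B)\,N\!\left(\frac{A-B}{A+B}\right).$$

**Lemma 2 (Proof in Appendix B.1).** *The function $\Phi^\theta$ is monotone and DR-submodular on $(0,\infty)^2$. Moreover,*
$$g:=\ln\cosh a+\ln\mu-\frac1q\ln\cosh\big(q(a-b)\big)=\Big(1-\frac q2\Big)\delta^2+O(\delta^3).$$

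Fix $\delta$ so that $g>0$. This is the only use of the hypothesis $q<2$.

Let $\beta\in(0,b]$ be a sufficiently small constant. Every coordinate has an integer *level* $\ell$, which determines its *size* and its *profit* at stage $j$:
$$s(\ell)=\min\{1,e^{\beta\ell}\},\qquad p_j(\ell)=\mu^je^{b\ell}.$$
For $\ell\le3J$ we have $p_j(\ell)\le e^Js(\ell)$. Put $V=e^{3J}$ and $M=V^{2/\theta}$. Let $H$ be the least integer with $s(1-H)\le\epsilon e^{-J}/(3M)$.

The initial level has law $\rho_0(\ell)\propto e^{-a\ell}$ on $\{-H-J,\dots,2J\}$. At each stage we add an independent uniform sign. Let $\rho_j$ be the law at stage $j$, and let $S_j$ denote a sum of $j$ such signs. Define
$$X_j(\ell)=\Pr[\ell+S_{J-j}=J]^{1/q},\qquad k=\frac nM\,\mathbb E_{\rho_J}[p_JX_J].$$
Then
$$X_j(\ell)^q=\tfrac12X_{j+1}(\ell+1)^q+\tfrac12X_{j+1}(\ell-1)^q. \tag{4}$$

**Lemma 3 (Proof in Appendix B.2).**

*(i) Let $j<J$, let $\ell\sim\rho_j$, and let $\xi$ be an independent uniform sign. Then $\mathbb E[\xi\mid\ell+\xi]\ge\tau$ whenever $\ell+\xi>-H$.*

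*(ii) $\mathbb E_{\rho_0}[p_0X_0]\le(J+1)e^{-gJ}\,\mathbb E_{\rho_J}[p_JX_J]$.*

*(iii) For a small constant $c_1>0$, $J=\lfloor c_1\ln n\rfloor$ and large $n$, we have $k\ge e^J\sqrt n$ and $n\rho_J(J)\ge\sqrt n$.*

**Remark 3.** A step is unbiased given the old level, but biased given the new one. A bridge uses this difference to recognize which of the two levels a query was based on.

### 4.2 Masked Objectives and Bridges

Fix three smooth nondecreasing functions:

- a concave *cap* $\phi$ with $\phi(t)=t$ on $[0,1]$, $\phi''<0$ on $(1,3)$, and $\phi$ constant on $[3,\infty)$;
- a *gate* $\omega$ equal to $0$ on $[0,1.9]$ and to $1$ on $[2.1,\infty)$;
- a *switch* $\chi$ equal to $0$ on $(-\infty,0.05\tau]$ and to $1$ on $[0.9\tau,\infty)$, with $\chi'\le1.2/\tau$.

Put $r=2/\theta-1$. For $\lambda\ge0$, let
$$v(\lambda,s)=(1+\lambda s/r)^{-r},\qquad\pi(\lambda,s)=-\partial_\lambda v=s(1+\lambda s/r)^{-r-1}.$$

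From now on, $\ell$ is a vector of levels in the support of $\rho_j^{\otimes n}$, and $u=x/k$. Write $s_i=s(\ell_i)$, $p_i=p_j(\ell_i)$, $v_i=v(\lambda,s_i)$ and $\pi_i=\pi(\lambda,s_i)$. Define the *mask*
$$K(u)=\int_0^\infty\phi(m_\lambda)\,d\lambda,\qquad m_\lambda=\langle\pi,u\rangle.$$
With a large constant $C_0$, the objective at stage $j$ is
$$f_{j,\ell}(x)=M\phi\!\left(\frac1M\left[K(u)+\frac{\omega(\langle s,u\rangle)}V\Big(C_0\langle s,u\rangle^\theta+\langle p+s,u\rangle^\theta\Big)\right]\right).$$

The mask is a smoothed knapsack function. It equals $\sum_iu_i$ when $\langle s,u\rangle\le1$, so such queries reveal nothing. On high levels it grows slowly, which leaves room for the profit term.

For $j<J$ and $\xi\in\{\pm1\}^n$, a superscript $\pm$ refers to stage $j+1$ with levels $\ell\pm\xi$. Thus $p_i^\pm=(c\pm\delta\xi_i)p_i$. For $u\ne0$, define
$$d_\lambda=\frac{\sum_i\xi_i\pi_iu_i}{m_\lambda},\qquad R_\lambda=\sum_\pm\chi(\pm d_\lambda)\frac{\langle v^\pm-v,u\rangle}\lambda,$$
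$$\tilde m_\lambda=m_\lambda-\partial_\lambda(\lambda R_\lambda),\qquad\tilde K(u)=\int_0^\infty\phi(\tilde m_\lambda)\,d\lambda,\qquad Y=\tilde m_0.$$
Values at $\lambda=0$ are taken by continuity. Next, let
$$T=0.6\tau\big(\chi(d_0)-\chi(-d_0)\big),\qquad\sigma_\pm=\frac{(1\pm T)Y}{2N(T)},$$
$$A=\sigma_++\sum_{\xi_i=1}p_iu_i,\qquad B=\sigma_-+\sum_{\xi_i=-1}p_iu_i.$$
The bridge is given by $h_{j,\ell,\xi}(0)=0$ and
$$h_{j,\ell,\xi}(x)=M\phi(I/M),\qquad I=\tilde K(u)+\frac{\omega(Y)}V\Big(C_0Y^\theta+\Phi(A,B)^\theta\Big).$$
Since $N$ is even, $h_{j,\ell,\xi}=h_{j,\ell,-\xi}$.

**Lemma 4 (Proof in Appendix B.3).** *For $C_0$ large, $\beta$ small and $n$ large, all the functions $f_{j,\ell}$ and $h_{j,\ell,\xi}$ belong to $\mathcal F_n$.*

**Lemma 5 (Proof in Appendix B.4).** *Let $\ell\sim\rho_j^{\otimes n}$, and let $\xi$ be uniform and independent of $\ell$. There is $\zeta=e^{-\Omega(\sqrt n)}$ such that the following hold for every $x\in[0,1]^n$.*

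*(i) Conditionally on any value of $\ell$, with probability at least $1-\zeta$, the bridge equals $f_{j,\ell}$ in a neighborhood of $x$.*

*(ii) Conditionally on any value of $\ell+\xi$, with probability at least $1-\zeta$, the bridge equals $f_{j+1,\ell+\xi}$ in a neighborhood of $x$.*

### 4.3 The Threshold

**Theorem 2 (Proof in Appendix C).** *For every $q\in(0,2)$ there is $\kappa>0$ such that the following holds for all large $n$. If a tractable $q$-quasi-concave scheme on $\mathcal F_n$ has ratio $\alpha$, or is $\alpha$-close, then $\alpha\le n^{-\kappa}$.*

**Remark 4.** The query bound is essential. Averaging (1) over a random $y$ with mean $x$ shows that the concave envelope $\hat f$ satisfies $(1-1/e)\hat f\le f$. Hence $(1-1/e)\hat f$ is concave and $(1-1/e)$-close, and its supergradients satisfy (1) with $\alpha=1-1/e$.

**Theorem 3 (Proof in Appendix D).** *For every $\gamma\in(0,1)$ and every $q>0$, the conclusion of Theorem 2 holds for schemes on $\mathcal F_n^\gamma$, with $\kappa=\kappa(q,\gamma)>0$.*

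## 5 Conclusion

The non-oblivious function of Zhang et al. is concave after a power substitution, and their family of weights reaches the best possible exponent $q=2$. Below that exponent, every tractable scheme loses a polynomial factor. We have not optimized $\kappa$. For $2\le q<q_0$, we have proved $\alpha_q$ optimal only among radial schemes, and another tractable scheme might give a better constant.

## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 1

Write $F=F^w$. By the chain rule and continuity, $F$ is $q$-concave exactly when
$$h^\top\nabla^2F(x)h\le(q-1)\sum_i\frac{h_i^2}{x_i}\partial_iF(x)\qquad\text{for all }x\in(0,1]^n,\ h\in\mathbb R^n. \tag{5}$$

*Sufficiency.* The entries of $\nabla^2F$ are nonpositive, and $2|h_ih_j|\le h_i^2x_j/x_i+h_j^2x_i/x_j$. Hence
$$h^\top\nabla^2F(x)h\le-\sum_i\frac{h_i^2}{x_i}\big(\nabla^2F(x)x\big)_i.$$
The function $G_i(z)=\partial_if(zx)$ is nonnegative and nonincreasing. By (2) and integration by parts,
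$$-\big(\nabla^2F(x)x\big)_i=\int_0^1zw\,(-G_i')\le(q-1)\int_0^1W(-G_i')\le(q-1)\int_0^1wG_i.$$
The last integral is $\partial_iF(x)$, which proves (5).

*Necessity.* Fix $[z_0,z_0+\varepsilon]\subset(0,1)$. Let $\nu$ be a smooth probability density on this interval that rises, stays constant, and then falls. Put
$$P(t)=\int_0^t\nu,\qquad\Psi(t)=\int_0^t\max_{z\ge t'}\nu(z)\,dt',\qquad f=\Psi(x_1)+\Psi(x_2)-P(x_1)P(x_2).$$
This function is monotone, and $\partial_{12}f=-\nu(x_1)\nu(x_2)$. The derivative $\partial_{11}f$ equals $-\nu'(x_1)P(x_2)$ where $\nu$ rises, $\nu'(x_1)(1-P(x_2))$ where $\nu$ falls, and $0$ elsewhere. So a positive multiple of $f$ lies in $\mathcal F_n$.

Apply (5) at $x=\mathbf 1$ with $h=e_1-e_2$, and shrink the rising and falling parts of $\nu$. Then $\partial_{11}f(z\mathbf 1)\to0$ in $L^1$, and in the limit
$$\varepsilon^{-2}\int_{z_0}^{z_0+\varepsilon}zw(z)\,dz\le(q-1)\,\varepsilon^{-1}W(z_0+\varepsilon).$$
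Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ gives (2). ∎

### A.2 Proof of Theorem 1

The weight $w=w_q$ satisfies (2). Indeed, $zw/W$ is the increasing function $z/(1-e^{-z})$ on the exponential piece, and it equals $q-1$ on the power piece. Also $w'\le w$, because $z/(1-e^{-z})\le1+z$ gives $q-2\le z_q$.

As in Zhang et al., use $\langle y,\nabla f(zx)\rangle\ge f(y)-f(zx)$ and integrate by parts:
$$\langle y-x,\nabla F^w(x)\rangle\ge A_qf(y)-w(1)f(x)-\int_0^1(w-w')f(zx)\,dz\ge A_qf(y)-(1+A_q)f(x).$$
Dividing by $1+A_q$ gives ratio $\alpha_q$.

Conversely, suppose that $w$ satisfies (2) and has ratio $\alpha$. Taking $f=x_2$, $x=0$ and $y=e_2$ in (1) gives $\alpha\le W(1)$.

Next take $x=e_1$, $y=e_2$, and a small multiple of $f=x_2+(1-x_2)P(x_1)$. Here $P:[0,1]\to[0,1]$ is a smooth, nondecreasing, concave approximation of $\min\{x_1/z,1\}$ with $P(0)=0$. In the limit, (1) becomes
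$$W(z)\le(1-\alpha)z+\int_0^zW.$$
Grönwall's inequality gives $W(z)\le(1-\alpha)(e^z-1)$. By (2), $W(z)z^{1-q}$ is nonincreasing, so
$$\alpha\le W(1)\le(1-\alpha)(e^z-1)z^{1-q}\qquad(0<z\le1).$$
Take $z=z_q$ if $2<q\le q_0$, take $z=1$ if $q>q_0$, and let $z\to0$ if $q=2$. In each case $\alpha\le(1-\alpha)A_q$. ∎

## Appendix B. Proofs in Section 4

Below, $C$ denotes constants that may depend on $\delta$ and the fixed smooth functions, but not on $\beta$ or $n$.

### B.1 Proof of Lemma 2

Let $t=(A-B)/(A+B)$. We have $1\le N\le1+\delta$ and $|N'|\le\delta$. So both $\Phi_A=N+(1-t)N'$ and $\Phi_B=N-(1+t)N'$ lie in $[1-2\delta,1+3\delta]$. Furthermore,
$$\Phi\Phi_{AA}=(1-t)^2NN'',\qquad\Phi\Phi_{BB}=(1+t)^2NN'',\qquad\Phi\Phi_{AB}=-(1-t^2)NN''.$$
Since $N''=0$ for $|t|\ge2\delta$, all three are at most
$$(1+2\delta)^2(1+\delta)(1-20\delta)\le(1-\theta)(1-2\delta)^2.$$
The second partial derivatives of $\Phi^\theta$ are $\theta\Phi^{\theta-2}\big(\Phi\Phi_{ij}-(1-\theta)\Phi_i\Phi_j\big)$, so they are nonpositive.

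Next, $c=1-\int_0^{t_*}(\delta-N')$. Since $0\le N''\le1$, this gives $1-t_*^2/2\le c\le1-\delta^2/2$. Hence $b=\delta+O(\delta^3)$ and $\ln\mu=-\delta^2+O(\delta^3)$. With $a=2\delta+O(\delta^2)$, we obtain
$$g=2\delta^2-\delta^2-\tfrac q2\delta^2+O(\delta^3).\qquad∎$$

### B.2 Proof of Lemma 3

For $\ell\ge-H$, the quantity $e^{a\ell}\rho_j(\ell)$ is proportional to $\mathbb E[e^{aS_j}\mathbf 1\{\ell-S_j\le2J\}]$, which is nonincreasing in $\ell$. Given a new level $\ell'>-H$, the odds in favor of $\xi=1$ are therefore $\rho_j(\ell'-1)/\rho_j(\ell'+1)\ge e^{2a}$. This proves (i).

The same formula gives $\rho_J(J)=\rho_0(J)\cosh^Ja$. Thus
$$\mathbb E_{\rho_J}[p_JX_J]=\rho_0(J)e^{bJ}(\mu\cosh a)^J.$$
On the other hand,
$$\mathbb E_{\rho_0}[p_0X_0]=\rho_0(J)e^{bJ}\sum_t\big(e^{q(a-b)t}\Pr[S_J=t]\big)^{1/q}.$$
The sum has $J+1$ nonzero terms, each at most $\cosh(q(a-b))^{J/q}$. This proves (ii).

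With $\delta$ and $\beta$ fixed, we have $H=O(J)$, $M=e^{O(J)}$ and $\rho_J(J)\ge e^{-O(J)}$. Also $p_J(J)=(c+\delta)^J\ge1$. Hence $k\ge ne^{-O(J)}$, and (iii) follows. ∎

### B.3 Proof of Lemma 4

We treat the bridge. The same proof with $\chi\equiv0$ and $N\equiv1$ covers $f_{j,\ell}$. In this proof, $i$ and $j$ index coordinates, and derivatives are taken in $u$.

**Step 1: the perturbation is small.** Let $D=\lambda\partial_\lambda$. Direct differentiation gives $|D^t\pi_i|\le C\pi_i$ for $t=0,1,2$. Also $|\partial\ln\pi/\partial\ln s|\le r$, so $|\pi_i^\pm-\pi_i|\le C\beta\pi_i$. Since
$$\frac{v_i^\pm-v_i}\lambda=-\int_0^{\ln(s_i^\pm/s_i)}\pi(\lambda,s_ie^z)\,dz,$$
this quotient and its first two $D$-derivatives are at most $C\beta\pi_i$ in absolute value.

For $t\le2$, the quotient rule bounds $|D^td_\lambda|$ by $C$, $|D^t\partial_id_\lambda|$ by $C\pi_i/m_\lambda$, and $|D^t\partial_{ij}d_\lambda|$ by $C\pi_i\pi_j/m_\lambda^2$. The product rule then gives
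$$|D^tR_\lambda|\le C\beta m_\lambda,\qquad|D^t\partial_iR_\lambda|\le C\beta\pi_i,\qquad|D^t\partial_{ij}R_\lambda|\le C\beta\frac{\pi_i\pi_j}{m_\lambda}. \tag{6}$$
Because $\tilde m_\lambda=m_\lambda-R_\lambda-DR_\lambda$, it follows that
$$|\tilde m_\lambda-m_\lambda|\le C\beta m_\lambda,\quad|\partial_i\tilde m_\lambda-\pi_i|\le C\beta\pi_i,\quad|\partial_{ij}\tilde m_\lambda|\le C\beta\frac{\pi_i\pi_j}{m_\lambda},\quad|D\tilde m_\lambda|\le Cm_\lambda. \tag{7}$$
At $\lambda=0$ we have $\pi=s$, and these estimates apply to $Y$. Choose $\beta$ so that all relative errors $C\beta$ in this proof and the next are at most $\epsilon$.

**Step 2: the mask.** The function $m_\lambda$ decreases in $\lambda$, and $\lambda R_\lambda\to0$ as $\lambda\to\infty$. If $m_{\lambda_0}\le1/2$, then $\phi(\tilde m_\lambda)=\tilde m_\lambda$ for $\lambda\ge\lambda_0$. Therefore
$$\int_{\lambda_0}^\infty\phi(\tilde m_\lambda)\,d\lambda=\langle v(\lambda_0),u\rangle+\lambda_0R_{\lambda_0}. \tag{8}$$
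In particular, $\tilde K=\sum_iu_i$ when $m_0\le1/2$, so $\tilde K$ is smooth at the origin.

Elsewhere we may differentiate under the integral, since the integrand and its $u$-derivatives are $O(\lambda^{-r-1})$ locally uniformly in $u$. By (7), $\partial_i\tilde K\ge0$. For the second derivatives, use $\partial_{ij}\tilde m_\lambda=-\partial_\lambda(\lambda\,\partial_{ij}R_\lambda)$ and integrate by parts. The boundary terms vanish, and (6) and (7) give
$$\partial_{ij}\tilde K=\int_0^\infty\phi''(\tilde m_\lambda)\big[\partial_i\tilde m_\lambda\,\partial_j\tilde m_\lambda+D\tilde m_\lambda\,\partial_{ij}R_\lambda\big]d\lambda\le\frac12\int_0^\infty\phi''(\tilde m_\lambda)\pi_i\pi_j\,d\lambda\le0. \tag{9}$$

**Step 3: the profit term.** Let $G=C_0Y^\theta+\Phi(A,B)^\theta$. As a function of $d_0$, $T$ has slope at most $0.72$, and it is locally constant for $|d_0|\ge3\delta$. Also $\partial_id_0=s_i(\xi_i-d_0)/m_0$. Hence
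$$\Big|\partial_i\ln\frac{1\pm T}{N(T)}\Big|\le\frac34\,\frac{s_i}{m_0}.$$
By (7), $\partial_i\ln Y\ge0.9\,s_i/m_0$. So $\sigma_\pm$, $A$ and $B$ are monotone.

We also have $\sigma_\pm\ge m_0/3$ and $|\partial_{ij}\sigma_\pm|\le Cs_is_j/m_0$. In the chain rule for $\partial_{ij}\Phi(A,B)^\theta$, the terms with second derivatives of $\Phi^\theta$ are nonpositive by Lemma 2. The remaining terms are at most $Cm_0^{\theta-2}s_is_j$.

By (7), $\partial_{ij}Y^\theta\le-\frac\theta2m_0^{\theta-2}s_is_j$. For a large constant $C_0$, the function $G$ is therefore monotone with nonpositive second derivatives. From here on, $C$ may depend on $C_0$.

**Step 4: the gate.** The function $I=\tilde K+\omega(Y)G/V$ is monotone. Its second derivatives are nonpositive wherever $Y\notin[1.9,2.1]$.

Suppose $Y\in[1.9,2.1]$. Then $m_0\in[1.8,2.2]$, and $p\le e^Js$ gives
$$|\partial_{ij}(\omega(Y)G)|\le Ce^{2J}s_is_j.$$
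For $\lambda\le0.1$ we have $\pi_i\ge0.8s_i$ and $\tilde m_\lambda\in[1.4,2.3]$. On this interval $\phi''$ is bounded away from $0$, so (9) gives $\partial_{ij}\tilde K\le-s_is_j/C$. Since $V=e^{3J}$, we obtain $\partial_{ij}I\le0$ for large $n$.

Composition with the concave nondecreasing cap preserves both properties. Finally, the gradient in $x$ is at most its value at the origin, which is $\mathbf 1/k$. ∎

### B.4 Proof of Lemma 5

**Concentration.** Under either conditioning, the signs $\xi_i$ are independent. Let $\bar\xi_i$ be their conditional means. For a fixed $z\in[0,e^J]^n$ we have $z_iu_i\le n^{-1/2}$. Hoeffding's inequality and $(1+\langle z,u\rangle)^2\ge4\langle z,u\rangle$ give
$$\Pr\Big[\Big|\sum_i(\xi_i-\bar\xi_i)z_iu_i\Big|>\frac\epsilon2(1+\langle z,u\rangle)\Big]\le2e^{-\epsilon^2\sqrt n/2}.$$

In part (i), apply this to $z=p$ and $z=\pi(\lambda)$. In part (ii), apply it to $z=p^+$ and $z=\pi^+(\lambda)$. In each part, these vectors are fixed by the conditioning. Let $\lambda$ range over a grid of spacing $\epsilon/40$ in $[0,2n]$. Since $|\partial_\lambda\ln\pi|\le2$, with probability $1-e^{-\Omega(\sqrt n)}$ we have
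$$\Big|\sum_i(\xi_i-\bar\xi_i)z_iu_i\Big|<\epsilon(1+\langle z,u\rangle) \tag{10}$$
for all these vectors and all $\lambda\in[0,2n]$. By compactness, (10) persists near $u$. It therefore suffices to prove equality of values at every point satisfying (10).

If $m_0\le1/2$, all masks equal $\sum_iu_i$ and all gates vanish, so there is nothing to prove. Otherwise, define $\lambda_0>0$ by $m_{\lambda_0}=1/2$. Since $\lambda\pi_i\le1$ and $\sum_iu_i\le n$, we have $\lambda_0\le2n$.

**Part (i).** Here $\bar\xi=0$, so $|d_\lambda|\le3\epsilon<0.05\tau$ on $[0,\lambda_0]$. Thus $R_\lambda=0$ on this interval, and (8) gives $\tilde K=K$. Moreover, $Y=m_0$ and $\sigma_\pm=m_0/2$. By (10),
$$|A-B|\le\epsilon(1+\langle p,u\rangle)\le\delta^2(A+B).$$
Hence $\Phi(A,B)=\langle p+s,u\rangle$, and the bridge equals $f_{j,\ell}$.

**Part (ii).** Call coordinate $i$ *low* if $\ell_i+\xi_i\le-H$. For a low coordinate, both $s_i$ and $s_i^+$ are at most $\epsilon e^{-J}/(3M)$.

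Suppose first that $u$ has mass at least $3M$ on low coordinates. Choose $u'\le u$ supported there, with mass exactly $3M$. Then $\tilde K(u')=K^+(u')=3M$ by (8) and its analogue for $K^+$. The masks are monotone, so both objectives equal $M\phi(3)$ at $u$.

Otherwise, the low coordinates contribute at most $\epsilon$ to $\langle z,u\rangle$ for each $z$ in (10). Lemma 3(i) then gives
$$\sum_i\xi_iz_iu_i\ge(\tau-\epsilon)\langle z,u\rangle-3\epsilon. \tag{11}$$
For $\lambda\le\lambda_0$, this implies $d_\lambda\ge\tau-8\epsilon-C\beta\ge0.9\tau$. On this interval, $\lambda R_\lambda=\langle v^+-v,u\rangle$, and so $\tilde m_\lambda=m_\lambda^+$. Together with (8), this yields
$$\tilde K=K^+,\qquad Y=\langle s^+,u\rangle,\qquad T=0.6\tau.$$

It remains to identify $\Phi(A,B)$. For $\xi_i=\pm1$,
$$(\xi_i-t_*)p_i=\frac{N(t_*)}{\mu^2}(\xi_i-t')p_i^+,\qquad t'=\frac{\delta+ct_*}{N(t_*)}.$$
By (3), $t'\le\tau-\epsilon$. So (11) with $z=p^+$ gives $\sum_i(\xi_i-t_*)p_iu_i\ge-4\epsilon$. Again by (3),
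$$\sigma_+-\sigma_--t_*(\sigma_++\sigma_-)=\frac{(T-t_*)Y}{N(T)}\ge\frac\delta{50}>4\epsilon.$$
Adding the two inequalities gives $A-B\ge t_*(A+B)$. Therefore
$$\Phi(A,B)=(c+\delta)A+(c-\delta)B=\langle p^+,u\rangle+Y=\langle p^++s^+,u\rangle,$$
and the bridge equals $f_{j+1,\ell+\xi}$. ∎

## Appendix C. Proof of Theorem 2

Fix a scale $\eta\in(0,1]$, to be chosen below. Apply $X_j$ coordinatewise, and put
$$x_j(\ell)=\eta X_j(\ell),\qquad Z_j(\ell)=F_{f_{j,\ell}}(x_j(\ell)).$$
Probabilities involving $Z_j$ refer to $\ell\sim\rho_j^{\otimes n}$.

**Step 1: the surrogate cannot grow along the walk.** Write $h=h_{j,\ell,\xi}$. Run the evaluator at $x_j(\ell)$ with oracle $f_{j,\ell}$. Given $\ell$ and its random bits, its queries are fixed. By Lemma 5(i), the run with oracle $h$ is identical except with probability $Q\zeta$.

By Markov's inequality, outside a set of pairs $(\ell,\xi)$ of probability $4Q\zeta$, the two runs differ with probability at most $1/4$ over the random bits. Since $1/4+1/3+1/3<1$, some choice of bits makes them identical and both accurate. Hence
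$$|F_h(x_j(\ell))-Z_j(\ell)|\le2.$$
Conditioning on $\ell+\xi$ and using Lemma 5(ii) gives, with the same failure probability,
$$|F_h(x_{j+1}(\ell+\xi))-Z_{j+1}(\ell+\xi)|\le2.$$
The same holds for $\ell-\xi$, because $h$ and the law of $\xi$ are invariant under $\xi\mapsto-\xi$.

By (4) and the $q$-quasi-concavity of $F_h$, except with probability $12Q\zeta$,
$$Z_j(\ell)\ge\min\{Z_{j+1}(\ell+\xi),Z_{j+1}(\ell-\xi)\}-4.$$
Both successors have law $\rho_{j+1}^{\otimes n}$. By induction, for every real $L$,
$$\Pr[Z_0<L-4J]\le2^J\big(\Pr[Z_J<L]+12Q\zeta\big). \tag{12}$$

**Step 2: the objective does grow.** At stages $0$ and $J$, the vector $X_j(\ell)$ is supported on coordinates with $s_i=1\le p_i$. Consider any $u$ with such support, and let $m=\sum_iu_i$. Splitting the integral defining $K$ at $\Lambda=rm^{1/(r+1)}$ gives
$$K(u)\le3\Lambda+m(1+\Lambda/r)^{-r}\le(3r+1)m^{\theta/2}.$$
Since $M^{\theta/2}=V$, there is a constant $C_1\ge1$ such that, for such $u$ and $0\le t\le1$,
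$$\langle p,u\rangle\le2tM\quad\Longrightarrow\quad f_{j,\ell}(ku)\le C_1Vt^{\theta/2}. \tag{13}$$

At stage $0$, Lemma 3(ii) and Markov's inequality give $\langle p,X_0(\ell)\rangle/k\le2(J+1)e^{-gJ}M$ with probability at least $1/2$. On this event, for large $n$,
$$f_{0,\ell}(tX_0(\ell))\le Ve^{-g\theta J/4}\,t^{\theta/2}\qquad(0\le t\le1). \tag{14}$$

At stage $J$, the vector $y=X_J(\ell)$ is the indicator of level $J$. Its number of ones is binomial with mean at least $\sqrt n$. So $\langle p,y\rangle/k\in[M/2,2M]$ except with probability $e^{-\Omega(\sqrt n)}$. On this event, $\langle s,y\rangle/k\ge e^{-J}M/2\ge3$, so the gate equals $1$ at $y$. Therefore
$$f_{J,\ell}(y)\ge V/2,\qquad f_{J,\ell}(ty)\le C_1Vt^{\theta/2}\quad(0\le t\le1). \tag{15}$$

**Step 3: comparison.** Suppose the scheme has ratio $\alpha$, and choose $\eta=(\alpha/(4C_1))^{2/\theta}$. On the event (15), inequality (1) gives, for $t\le\eta$,
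$$(1-t)\frac d{dt}F_{f_{J,\ell}}(ty)\ge\alpha f_{J,\ell}(y)-f_{J,\ell}(ty)\ge\frac{\alpha V}4.$$
Thus $Z_J\ge L:=\eta\alpha V/4$ on this event, and the right side of (12) is $o(1)$.

Inequality (1) with comparator $0$ gives $\langle x,\nabla F_f(x)\rangle\le f(x)$, so $F_f(x)\le\int_0^1f(tx)\,dt/t$. On the event (14), it follows that $Z_0\le\frac2\theta Ve^{-g\theta J/4}$. This event has probability at least $1/2$, so some $\ell$ in it also satisfies $Z_0\ge L-4J$. Consequently,
$$\frac{\eta\alpha}4\le\frac2\theta e^{-g\theta J/4}+4Je^{-3J}=n^{-\Omega(1)}.$$
The left side is a constant multiple of $\alpha^{1+2/\theta}$, which proves the claim.

If the scheme is $\alpha$-close, take $\eta=1$. Then (15) gives $Z_J\ge\alpha V/2$, and (14) gives $Z_0\le Ve^{-g\theta J/4}$. The same comparison applies. ∎

## Appendix D. Proof of Theorem 3

Since $\mathcal F_n\subseteq\mathcal F_n^\gamma$, we may assume $q\ge2$. Take $\delta$ small enough that $(1-3\delta)/(1+3\delta)\ge\gamma$ and $3\delta\le1/q$. Change the constants to
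$$t_*=2\delta^2,\qquad\tau=(1+1/q)\delta,$$
and drop the upper bound on $N''$. Conditions (3) still hold. Now $1-\delta t_*\le c\le1$, so $b=\delta+O(\delta^3)$ and $\ln\mu=-\delta^2/2+O(\delta^3)$. For small $\delta$,
$$g=\frac{\delta^2}2\Big[(1+1/q)^2-1-\frac1q\Big]+O(\delta^3)=\frac{q+1}{2q^2}\delta^2+O(\delta^3)>0.$$

Apart from the estimate of $g$, the bound on $N''$ was used only to make $\Phi^\theta$ DR-submodular. It therefore remains to show that the new bridges lie in $\mathcal F_n^\gamma$.

Let $I_0$ be $I$ with $\Phi(A,B)$ replaced by $A+B$. The proof of Lemma 4 shows that $I_0$ is monotone and DR-submodular. We still have $\Phi/(A+B)\in[1,1+\delta]$ and $\Phi_A,\Phi_B\in[1-2\delta,1+3\delta]$. Every term in the product and chain rules for $\nabla I$ is nonnegative, so
$$(1-3\delta)\nabla I_0\le\nabla I\le(1+3\delta)\nabla I_0.$$
Thus $\nabla I(u)\ge\gamma\nabla I(u')$ whenever $u\le u'$. The cap multiplies the gradient by the nonincreasing factor $\phi'(I/M)$, which preserves this inequality. The partial derivatives in $x$ are at most $2/k\le1$.

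Hence the bridges lie in $\mathcal F_n^\gamma$. Lemmas 3 and 5 and Appendix C apply without change. ∎
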